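# Convergence rates for moment-SoS hierarchies in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known convergence rates of the moment-SoS hierarchy for volume computation concern a fixed set. In dimension $n$ the hierarchy needs a level of order $n$ to estimate the $n$-th root of the volume, even with Stokes constraints. We show that for convex semialgebraic sets a different hierarchy needs only a polylogarithmic level. The main tool is an effective Positivstellensatz whose degree bound does not involve the number of variables: after a small amount of Gaussian smoothing, every bounded positive semidefinite matrix function is within $L^2$ distance $\delta$ of a sum of squares of degree polylogarithmic in $1/\delta$ and in the matrix size. We apply it to convex bodies described by a concave polynomial matrix inequality of fixed degree, with or without auxiliary variables. This covers sets cut out by concave polynomials, spectrahedra and spectrahedral shadows. For all of them we obtain a deterministic quasi-polynomial time algorithm that computes the volume within a factor $e^{\varepsilon n}$, which is impossible with a membership oracle alone. The method also gives rates for convex stochastic control that are polylogarithmic in the state dimension and the horizon.

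**Keywords.** Sums of squares; effective Positivstellensatz; volume computation; convex semialgebraic sets; stochastic control; curse of dimensionality.

## 1 Introduction

**Context.** Henrion, Lasserre and Savorgnan [14] express the volume $\lambda(\mathbf X)$ of a basic semialgebraic set $\mathbf X\subset\mathbb R^n$ as a linear program on measures, and approximate it by the moment-sum-of-squares (moment-SoS) hierarchy. Stokes constraints [19, 25] accelerate this scheme. After the first rates in [17], Schlosser, Tacchi-Bénard and Lazarev [23] gave a general method that combines an effective Positivstellensatz, polynomial approximation and strict feasibility. At level $\ell$ they obtain the error $O(\ell^{-1/(6nL)})$ for the volume, where $L$ is a Łojasiewicz exponent. With Stokes constraints they obtain nearly $O(\ell^{-1/(2.5nL)})$, and their rates for control and exit problems have the same form.

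Much better exponents are now available. Optimal Positivstellensätze are announced in [27], and [13] proves geometric convergence for the volume of quasi-homogeneous sublevel sets. These results fix the set and let $\ell\to\infty$. As the conclusion of [23] points out, however, only low levels can be solved, since level $\ell$ involves about $\binom{n+2\ell}{n}$ moments. One therefore wants to know how the required level grows with $n$. For the two volume hierarchies of [23] it grows at least linearly (Proposition 6.1), so their cost is exponential.

For convex bodies this is part of a broader difficulty. Randomized algorithms approximate the volume in polynomial time [7]. A deterministic algorithm that makes $Q$ membership queries cannot estimate $\lambda(\mathbf X)^{1/n}$ better than within a factor of order $\sqrt{n/\log Q}$ [3], and the known deterministic oracle algorithms with factor $1+\varepsilon$ take exponential time [5]. Any progress must use the inequalities that define the set. Maximum entropy formulas do so for polytopes of small codimension in an orthant [4] and for certain families of spectrahedra [6].

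The closest work is by Tandon [26]. For a polytope with $m$ facets, polynomial maps of degree $k$ of a Gaussian vector, combined with Gaussian averaging, determine $\lambda(\mathbf X)^{1/n}$ within a factor $C(1+\sqrt{\log(1+m/n)/k})$. We know of no comparable guarantee for general spectrahedra or for sets defined by nonlinear concave polynomials.

**Contribution.** We keep the three ingredients of [23] and give each a form suited to high dimension.

1. **Theorem 3.2** is an effective Positivstellensatz for $m\times m$ matrix functions on Gaussian space. After smoothing for time $t$, squares of polynomials of degree $O(t^{-3/2}\log^{5/2}(m/t\delta))$ achieve accuracy $\delta$, in any number of variables.
2. **Theorem 5.3** concerns a convex body $\mathbf X\subset\mathbb R^n$ that is the projection of $\{z\in\mathbb R^N:H(z)\succeq0\}$, where $H$ is a concave $m\times m$ matrix polynomial of fixed degree. A hierarchy of convex programs determines $\lambda(\mathbf X)^{1/n}$ within a factor $e^{\pm\varepsilon}$ at level
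$$\ell=O\big(\varepsilon^{-3/2}\log^{5/2}(mN/\varepsilon)\big).$$
No smoothness of the boundary and no SoS certificate of concavity is required. When $H$ is affine, the programs are semidefinite and give upper bounds.
3. **Corollary 5.7** turns this into a deterministic quasi-polynomial time algorithm.
4. **Theorem 4.1** gives a similar level bound for multistage convex stochastic control.

A logarithmic level is necessary for our volume hierarchy (Proposition 6.2).

**Outline.** Section 2 fixes notation and recalls the Gaussian inequalities that we use. Section 3 proves the Positivstellensatz and derives the method from it. Sections 4 and 5 treat stochastic control and volumes. Section 6 contains lower bounds and limitations, and Section 7 concludes. Algorithmic details are in Appendix A.

## 2 Preliminaries: sums of squares on Gaussian space

### 2.1 Basic notations

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\mathbf B$ for the closed unit ball, and $\mathbb R_k[y]$ for the polynomials of degree at most $k$ in $y=(y_1,\dots,y_n)$. The symmetric $m\times m$ matrices form the space $\mathbb S^m$, and $F=F_+-F_-$ is the decomposition into positive and negative parts. The letters $C,C_0,C_1,\dots$ denote absolute constants.

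Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Integrals without a specified measure are taken against $\gamma$, and $\|F\|_p=(\int|F|^p)^{1/p}$.

A matrix polynomial $H(z)=\sum_\alpha H_\alpha z^\alpha$ with $H_\alpha\in\mathbb S^m$ is *concave* if $z\mapsto v^\top H(z)v$ is concave on the whole space for every $v\in\mathbb R^m$. It is *convex* if $-H$ is concave, and *normalized* if $\sum_\alpha|H_\alpha|\le1$. A normalized $H$ of degree at most $d\ge1$ satisfies
$$|H(z)|\le\max(1,|z|)^d,\qquad |H(z)-H(z')|\le d\,|z-z'|\max(1,|z|,|z'|)^{d-1},\tag{1}$$
because each monomial does.

### 2.2 The Ornstein–Uhlenbeck semigroup

We refer to [15] for the following standard facts. Let $f=\sum_jf_j$ be the decomposition of $f\in L^2(\gamma)$ by Hermite degree. Put $\Pi_kf=\sum_{j\le k}f_j$, and $\mathcal N_\zeta f=\sum_j\zeta^jf_j$ for complex $|\zeta|\le1$. The operator $P_t=\mathcal N_{e^{-t}}$ is given by Mehler's formula
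$$P_tf(y)=\int f\big(e^{-t}y+\sqrt{1-e^{-2t}}\,y'\big)\,d\gamma(y').$$
It is self-adjoint, preserves integrals and contracts every $L^p$. We apply these operators entrywise. If $f$ depends only on some of the variables, so does each $f_j$. For a concave matrix polynomial $H$ of degree $d$ and $Z\in L^{2d}$, Jensen's inequality gives
$$H(P_tZ)\succeq P_t[H(Z)].\tag{2}$$

The Gaussian form of Stokes' theorem is
$$\int p\,\partial_if=\int f\,(y_ip-\partial_ip)\qquad(p\in\mathbb R[y]).\tag{3}$$
We also have $\partial_iP_t=e^{-t}P_t\partial_i$, $\|\partial_if_j\|_2^2\le j\|f_j\|_2^2$, and $\|y_i\|_r\le\sqrt r$ for $r\ge2$. For $p$ of degree at most $\ell$,
$$\|\partial_ip\|_2\le\sqrt\ell\,\|p\|_2,\qquad\|y_ip-\partial_ip\|_2\le\sqrt{\ell+1}\,\|p\|_2,\qquad\|p\|_4\le3^{\ell/2}\|p\|_2.\tag{4}$$
The last inequality is Nelson's. By the triangle inequality in $L^2$ it also holds for vector-valued $p$.

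**Theorem 2.1 (Complex hypercontractivity [28, 9]).** Let $2\le p<\infty$ and $|\zeta|<1$. If $(p-2)|1-\zeta^2|\le p(1-|\zeta|^2)$, then $\|\mathcal N_\zeta f\|_p\le\|f\|_p$ for all $n$ and all $f\in L^p(\gamma)$.

### 2.3 Localizing constraints

Let $\Sigma^m_\ell$ be the cone of finite sums $\sum_kp_kp_k^\top$ with $p_k\in\mathbb R_\ell[y]^m$.

**Definition 2.2 (Positivity at level $\ell$).** Let $F:\mathbb R^n\to\mathbb S^m$ be integrable against every polynomial. We write $F\succeq_\ell0$ if $\int p^\top Fp\ge0$ for all $p\in\mathbb R_\ell[y]^m$.

This says that the moment matrix of order $\ell$ of the matrix measure $F\gamma$ is positive semidefinite. It is a linear matrix inequality in the moments of $F\gamma$ of degree at most $2\ell$.

**Lemma 2.3.** The operator $P_t$ maps $\Sigma_\ell^m$ into itself. Consequently, $F\succeq_\ell0$ implies $P_tF\succeq_\ell0$ for $F\in L^2$.

*Proof.* Expand $p(e^{-t}y+\sqrt{1-e^{-2t}}\,y')=\sum_\alpha p_\alpha(y)h_\alpha(y')$ in orthonormal polynomials $h_\alpha$. Then $\deg p_\alpha\le\deg p$ and $P_t(pp^\top)=\sum_\alpha p_\alpha p_\alpha^\top$. The second claim follows by self-adjointness. ∎

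## 3 Method for dimension-free rates

Our problems ask for a function $Z(y)$ that satisfies a pointwise constraint $H(Z(y))\succeq0$. We take $Z$ polynomial and impose only $H(Z)\succeq_\ell0$. If $H$ is concave, this constraint is convex in the coefficients of $Z$. The two problems are then compared in both directions.

1. **Rounding.** Smoothing turns a solution of the relaxation into a function that almost satisfies the pointwise constraint.
2. **Approximation.** After smoothing, a strictly feasible solution of the pointwise problem can be replaced by a polynomial.

Neither step needs any regularity of an optimal solution beyond integrability.

### 3.1 Polynomial approximation

For $p\ge2$ define $a_p\ge1$ by $\cos(\pi/2a_p)=1-2/p$. Then $a_2=1$ and $a_4=3/2$. The inequality $\cos x\ge1-x^2/2$ gives $a_p\le\sqrt p$. The next lemma is a dual form of estimates for tail spaces, and its conformal mapping argument follows [21, 10].

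**Lemma 3.1 (Approximating smoothed functions).** Let $p\ge2$, $\tau\in(0,1]$, $k\in\mathbb N$ and $\omega=(\tau/3)^{a_p}$. There are real numbers $c_0,\dots,c_k$ such that, for all $f\in L^p(\gamma)$,
$$\Big\|P_\tau f-\sum_{j\le k}c_jf_j\Big\|_p\le\omega^{-1}e^{-k\omega}\|f\|_p .$$

*Proof.* Define $\varphi$ on the unit disc by
$$\frac{1-\varphi(\xi)}{1+\varphi(\xi)}=\Big(\frac{1-\xi}{1+\xi}\Big)^{1/a_p}.$$
For $|\zeta|<1$, the cosine of the argument of $(1-\zeta)/(1+\zeta)$ equals $(1-|\zeta|^2)/|1-\zeta^2|$. Hence every value of $\varphi$ satisfies the hypothesis of Theorem 2.1.

The $L^2$-valued holomorphic function $\mathcal N_{\varphi(\xi)}f=\sum_j\xi^jg_j$ is therefore bounded by $\|f\|_p$ in $L^p$. Cauchy's formula gives $\|g_j\|_p\le\|f\|_p$. Since $\varphi(0)=0$ and $\varphi$ has real Taylor coefficients, $g_j$ is a real linear combination of $f_0,\dots,f_j$, with coefficients independent of $f$.

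Choose $r\in(0,1)$ with $\varphi(r)=e^{-\tau}$. Then
$$1-r\ge\frac{1-r}{1+r}=\tanh(\tau/2)^{a_p}\ge\omega .$$
The sum $\sum_{j\le k}r^jg_j$ differs from $P_\tau f$ by at most $r^{k+1}(1-r)^{-1}\|f\|_p$ in $L^p$, which proves the claim. ∎

### 3.2 An effective Positivstellensatz without the dimension

Lee, Raghavendra and Steurer [20] approximate matrix densities of high entropy by squares of low degree, as seen by low-degree tests. We need approximation in norm, with a degree that is polylogarithmic in the accuracy.

We use the iteration $F\mapsto F-F^2$, which is classical in operator theory [22], and smooth between consecutive steps. Each smoothing makes $F^2$ almost the square of a polynomial, while the remainder $F-F^2$ stays positive semidefinite and is at most $I/4$. This avoids matrix square roots, which need not be smooth.

**Theorem 3.2 (Smoothed Positivstellensatz).** There is an absolute constant $C_0\ge2$ with the following property. Let $n,m\ge1$, $t\in(0,1]$, $\delta\in(0,\frac12]$ and
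$$\ell\ge C_0\,t^{-3/2}\log^{5/2}\frac m{t\delta}.\tag{5}$$
For every measurable $\Lambda:\mathbb R^n\to\mathbb S^m$ with $0\preceq\Lambda\preceq I$ there is $\sigma\in\Sigma_\ell^m$ such that $\|P_t\Lambda-\sigma\|_2\le\delta$.

*Proof.* Put $K=\lceil\log_4(2m/\delta)\rceil$ and $\tau=t/K$. Starting from $\Lambda_0=\Lambda$, define
$$F_k=P_\tau\Lambda_k,\qquad\Lambda_{k+1}=4(F_k-F_k^2).$$
Averaging preserves the order interval $[0,I]$, and $x\mapsto4(x-x^2)$ maps $[0,1]$ into itself. Thus $0\preceq F_k\preceq I$ and $0\preceq\Lambda_k\preceq I$ for all $k$. Iterating $P_\tau\Lambda_k=F_k^2+\frac14\Lambda_{k+1}$ gives
$$P_t\Lambda=\sum_{k=0}^{K-1}4^{-k}P_{(K-1-k)\tau}(F_k^2)+4^{-K}\Lambda_K.\tag{6}$$
The last term has $L^2$ norm at most $4^{-K}\sqrt m\le\delta/2$.

Let $\omega=(\tau/3)^{3/2}$ and $\theta=\omega^{-1}e^{-\ell\omega}$. Since $K=O(\log(m/\delta))$, condition (5) with $C_0$ large implies $\ell\ge\omega^{-1}\log(8m/\delta\omega)$. Hence $\theta\le\delta/8m$.

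Apply Lemma 3.1 with $p=4$ to the entries of $\Lambda_k$, which are bounded by $1$. This gives a symmetric matrix polynomial $R_k$ of degree at most $\ell$ such that each entry of $E_k=F_k-R_k$ has $L^4$ norm at most $\theta$. It follows that $\|E_k\|_4\le m\theta$. Now
$$F_k^2-R_k^2=F_kE_k+E_kF_k-E_k^2,$$
and $F_k$ has operator norm at most $1$. Therefore
$$\|F_k^2-R_k^2\|_2\le2m\theta+(m\theta)^2\le3m\theta .$$

Set $\sigma=\sum_{k<K}4^{-k}P_{(K-1-k)\tau}(R_k^2)$. Since $R_k^2=R_kR_k^\top$, Lemma 2.3 gives $\sigma\in\Sigma_\ell^m$. By (6), $\|P_t\Lambda-\sigma\|_2\le4m\theta+\delta/2\le\delta$. ∎

### 3.3 Comparing pointwise and localizing constraints

**Corollary 3.3 (Rounding).** Assume (5). If $F\in L^2(\gamma;\mathbb S^m)$ and $F\succeq_\ell0$, then
$$\int\operatorname{tr}(P_tF)_-\le\delta\|F\|_2\qquad\text{and}\qquad\int\operatorname{tr}(P_{2t}F)_-\le\delta\|P_tF\|_2 .$$

*Proof.* Let $\Lambda(y)$ be the orthogonal projection onto the negative spectral subspace of $P_tF(y)$, and take $\sigma$ from Theorem 3.2. Since $\int\operatorname{tr}(F\sigma)\ge0$,
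$$\int\operatorname{tr}(P_tF)_-=-\int\operatorname{tr}(F\,P_t\Lambda)\le\int\operatorname{tr}\big(F(\sigma-P_t\Lambda)\big)\le\delta\|F\|_2 .$$
For the second inequality, apply the first to $P_tF$, using Lemma 2.3. ∎

In the opposite direction, strict feasibility absorbs small approximation errors. This is the role that the inward-pointing condition has in [23].

**Lemma 3.4 (Using a margin).** If $F\succeq aI$ almost everywhere and $\|F-F'\|_2\le3^{-\ell}a$, then $F'\succeq_\ell0$.

*Proof.* For $p\in\mathbb R_\ell[y]^m$, Cauchy–Schwarz and (4) give $|\int p^\top(F-F')p|\le\|F-F'\|_2\|p\|_4^2\le a\|p\|_2^2$. ∎

## 4 Application: stochastic control

Consider a linear system
$$x_{k+1}=A_kx_k+B_ku_k+\nu\,\Gamma_k\xi_k$$
over a finite horizon, with given $x_0$, independent standard Gaussian vectors $\xi_k$ and noise intensity $\nu>0$. Collect the noises in $y\in\mathbb R^n$. Collect the controls and any auxiliary decisions in $z\in\mathbb R^N$. The trajectory is then an affine function of $(\nu y,z)$.

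We consider costs $\lambda_{\max}G(\nu y,z)$, where $G$ is a normalized convex $m\times m$ matrix polynomial of degree at most $d$. Examples are sums of convex polynomial stage costs, and the peak of a convex polynomial along the trajectory.

A policy $Z:\mathbb R^n\to\mathbb R^N$ is *admissible* if $\|Z\|_{2d}\le1$ and each $Z_j$ depends only on a prescribed subset of the variables. This expresses a control budget and non-anticipativity. The optimal cost is
$$J(\nu)=\inf_{Z\text{ admissible}}\int\lambda_{\max}G(\nu y,Z(y)).$$
Scenario trees for such problems grow exponentially with the horizon [24]. Polynomial decision rules with SoS constraints were proposed as an alternative in [2]. With $M=\max(2,d,m,n,N)$ and $R=(3M^2)^d$, we use the convex program
$$J_{\ell,D}=\inf\Big\{\int v\ :\ Z\in\mathbb R_D[y]^N\text{ admissible},\ v\in\mathbb R_{2\ell}[y],\ \|v\|_2\le2R,\ vI-G(y,Z)\succeq_\ell0\Big\}.$$

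**Theorem 4.1 (Rate for stochastic control).** Let $\varepsilon,\delta\in(0,\frac12]$. If
$$\ell\ge C\varepsilon^{-3/2}\Big(d\log\frac M{\varepsilon\delta}\Big)^{5/2}\qquad\text{and}\qquad D\ge(C/\varepsilon)^{\sqrt{2d}}\,\ell,$$
then
$$J(e^{-\varepsilon})-\delta\le J_{\ell,D}\le J(e^\varepsilon)+\delta .$$
Moreover, for every feasible $(Z,v)$, the policy $P_\varepsilon Z$ is admissible and costs at most $\int v+\delta$ at intensity $e^{-\varepsilon}$.

*Proof.* We have $\|y\|_{2d}\le n\sqrt{2d}\le M^2$. By (1), $\|G(\nu y,Z)\|_2\le R$ for admissible $Z$ and $\nu\le2$.

Let $(Z,v)$ be feasible and put $F=vI-G(y,Z)$, so that $\|F\|_2\le3MR$. Apply Corollary 3.3 with time $\varepsilon$ and accuracy $\delta/3MR$. It shows that $a=\operatorname{tr}(P_\varepsilon F)_-$ has integral at most $\delta$. Since $P_\varepsilon y=e^{-\varepsilon}y$, inequality (2) gives
$$G(e^{-\varepsilon}y,P_\varepsilon Z)\preceq P_\varepsilon[G(y,Z)]\preceq(P_\varepsilon v+a)I .$$
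The policy $P_\varepsilon Z$ is admissible. Integration proves the last assertion and the lower bound.

Conversely, let $Z^\star$ be admissible. Put $v^\star=\lambda_{\max}G(e^\varepsilon y,Z^\star)$ and $Z^\circ=P_\varepsilon Z^\star$. By (2), $G(y,Z^\circ)\preceq(P_\varepsilon v^\star)I$.

Lemma 3.1 with $p=2d$ gives $Z'\in\mathbb R_D[y]^N$ that respects the information constraints and satisfies $\|Z'-Z^\circ\|_{2d}\le M\theta$. Here $\theta=\omega^{-1}e^{-D\omega}$ and $\omega=(\varepsilon/3)^{a_{2d}}$. The policy $Z=Z'/(1+M\theta)$ is admissible, and $\|Z-Z^\circ\|_{2d}\le2M\theta$. By (1), Hölder's inequality and the choice of $D$,
$$\|G(y,Z)-G(y,Z^\circ)\|_2\le2M^2R\,\theta\le3^{-\ell}\delta .$$
Lemma 3.4 gives $(P_\varepsilon v^\star+\delta)I-G(y,Z)\succeq_\ell0$. Hence $Z$ and $v=\Pi_{2\ell}P_\varepsilon v^\star+\delta$ are feasible, with value $\int v^\star+\delta$. Take the infimum over $Z^\star$. ∎

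## 5 Application: volume computation

Let $H$ be a concave $m\times m$ matrix polynomial of degree at most $d$ on $\mathbb R^N$. For $n\le N$ put
$$\mathbf S=\{z\in\mathbb R^N:H(z)\succeq0\},\qquad\mathbf X=\{(z_1,\dots,z_n):z\in\mathbf S\}.$$

**Condition 1 (Normalized description).** The polynomial $H$ is normalized and $\mathbf S\subset\mathbf B$. For some $M\ge\max(2,m,N)$, we have $H(z)\succeq I/M$ whenever $|z|\le1/M$.

**Remark 5.1 (On the validity of Condition 1).** Suppose only that $\mathbf S$ is compact and that $H$ is positive definite at some point. A change of coordinates and a congruence then give Condition 1 with $\log M=O(d\log(2dmN))$. They can be computed in polynomial time for fixed $d$; see Appendix A. In particular, $M$ does not depend on the conditioning of the original data.

**Remark 5.2 (On the class of sets).** With $N=n$ and $H=\operatorname{diag}(h_1,\dots,h_m)$ we obtain the basic semialgebraic sets defined by concave polynomials $h_j$. These need not be SoS-concave, which is a strictly stronger property [1]. With $d=1$ we obtain spectrahedra and projections of compact spectrahedra. Sets defined by SoS-concave polynomials also have descriptions with $d=1$ [12, 18].

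### 5.1 The transport formulation

Instead of dominating a measure on $\mathbf X$ by the Lebesgue measure of a box, we transport $\gamma$ into $\mathbf X$ and maximize the entropy of the image. We use triangular maps, as introduced by Knothe [16] and used with polynomial parametrizations in [8]. Their entropy involves only the scalar terms $\log\partial_iZ_i$.

To describe the logarithm by linear constraints, fix $\ell\ge3$ and put
$$q=1+\frac1\ell,\qquad b=q^\ell\in[2,e],\qquad L_j(s)=q^{-j}s-1+\frac{j+1}\ell\quad(j\in\mathbb Z,\ |j|\le\ell^2).$$
The function $L_j-1/\ell$ is the chord of $\log_b$ between $q^j$ and $q^{j+1}$. On that interval $\log_b$ increases by $1/\ell$. By concavity,
$$L_j(s)\ge\max(\log_bs,\,-\ell-1)\qquad\text{for all }s>0\text{ and all }j.\tag{7}$$
Conversely, let $s\ge2^{-\ell}$ and $j(s)=\min(\lfloor\log_qs\rfloor,\ell^2)$. Then $|j(s)|\le\ell^2$ and
$$L_{j(s)}(s)\le\log_bs+\frac1\ell+2^{-\ell}s.\tag{8}$$
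Indeed, the chord lies below $\log_b$ on its own interval. If $j(s)=\ell^2$, use $q^{-\ell^2}\le2^{-\ell}$ and $\ell\le\log_bs$.

The hierarchy is
$$\boxed{\begin{aligned}\kappa_{\ell,D}=\sup\ \ &\sum_{i=1}^n\int w_i\\ \text{s.t.}\ \ &Z\in\mathbb R_D[y]^N,\quad Z_i\in\mathbb R[y_1,\dots,y_i],\quad w_i\in\mathbb R_{2\ell}[y],\\ &H(Z)\succeq_\ell0,\quad\partial_iZ_i\succeq_\ell0,\quad L_j(\partial_iZ_i)-w_i\succeq_\ell0,\\ &\|Z\|_{2d}\le1,\quad\|w_i\|_2\le2\ell\qquad(1\le i\le n,\ |j|\le\ell^2).\end{aligned}}\tag{9}$$
Its estimate of the volume is
$$\mathrm{Vol}_{\ell,D}=(2\pi e)^{n/2}\,b^{\kappa_{\ell,D}}.$$

Problem (9) is convex, and for $d=1$ it is a semidefinite program. In that case the numbers $\int y^\alpha Z_k$ are pseudo-moments of a measure on $\mathbb R^n\times\mathbf S$ with first marginal $\gamma$. The Stokes formula (3) expresses the moments of $\partial_iZ_i$ in terms of them.

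**Theorem 5.3 (Rate for the volume of convex semialgebraic sets).** Assume Condition 1, and let $\varepsilon\in(0,\frac12]$ and $\ell\ge3$.

1. If $\ell\ge C_1\varepsilon^{-3/2}\log^{5/2}(M/\varepsilon)$, then $\mathrm{Vol}_{\ell,D}\le e^{\varepsilon n}\lambda(\mathbf X)$ for every $D$.
2. If $d=1$ and $D\ge2\ell+1$, then $\mathrm{Vol}_{\ell,D}\ge\lambda(\mathbf X)$.
3. For any $d$, if $D\ge(C_2/\varepsilon)^{\sqrt{2d}}\big(\ell+\log(M/\varepsilon)\big)$, then $\mathrm{Vol}_{\ell,D}\ge e^{-\varepsilon n}\lambda(\mathbf X)$.

In particular, for $d=1$,
$$0\le\frac1n\log\frac{\mathrm{Vol}_{\ell,2\ell+1}}{\lambda(\mathbf X)}\le C\,\frac{\log^{5/3}(M\ell)}{\ell^{2/3}}$$
whenever the right-hand side is at most $\frac12$.

The final estimate follows from parts 1 and 2 by taking its right-hand side as $\varepsilon$. The next two subsections prove the three parts.

### 5.2 Rounding a feasible point

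*Proof of Theorem 5.3, part 1.* Put
$$t=\varepsilon/4,\qquad\eta=(M\ell)^{-3},\qquad\delta=(M\ell)^{-8}.$$
For $C_1$ large, the hypothesis gives $\ell\ge10/\varepsilon\ge20$. It also makes $\varepsilon^{3/2}\ell/\log^{5/2}(M\ell)$ larger than any prescribed absolute constant. Thus (5) holds, and in particular $2^{-\ell}\le\delta$.

Let $(Z,w)$ be feasible for (9). Define
$$\tilde Z=P_{2t}Z,\qquad\tilde T=(\tilde Z_1,\dots,\tilde Z_n),\qquad s_i=P_{2t}\partial_iZ_i=e^{2t}\partial_i\tilde T_i,\qquad\hat s_i=\max(s_i,\eta).$$

**Step 1: $\tilde T$ almost takes values in $\mathbf X$.** By (1) and $\|Z\|_{2d}\le1$, we have $\|H(Z)\|_2\le2$. Corollary 3.3 and (2) give a function $a\ge0$ with
$$H(\tilde Z)\succeq-aI,\qquad\int a\le2\delta .$$
Since $H(0)\succeq I/M$, concavity gives $\tilde Z/(1+Ma)\in\mathbf S\subset\mathbf B$. This point is within distance $Ma$ of $\tilde Z$. Hence
$$\int\operatorname{dist}(\tilde T,\mathbf X)\le2M\delta.\tag{10}$$

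**Step 2: the objective is bounded by an entropy.** Since $\|Z_i\|_2\le1$, the Hermite expansion gives
$$\|P_t\partial_iZ_i\|_2^2\le\sup_{k\ge1}ke^{-2t(k-1)}\le\frac1t\le\ell .$$
In particular $\|s_i\|_2\le\ell$, and Corollary 3.3 yields
$$\int(s_i)_-\le\ell\delta.\tag{11}$$

Let $\mathcal J$ be the set of indices $|j|\le\ell^2$ with $q^{-j}\le2/\eta$. It has at most $3\ell^2$ elements. For $j\in\mathcal J$,
$$\|P_t(L_j(\partial_iZ_i)-w_i)\|_2\le2\ell/\eta+(\ell+1)+2\ell\le6\ell/\eta .$$
By Corollary 3.3, the function $r_i=\sum_{j\in\mathcal J}(L_j(s_i)-P_{2t}w_i)_-$ satisfies
$$\int r_i\le18\ell^3\delta/\eta\le1/\ell .$$

At every point, $\hat s_i\ge\eta\ge2^{-\ell}$ and $j(\hat s_i)\in\mathcal J$. Each $L_j$ is increasing, so (8) gives
$$P_{2t}w_i\le L_{j(\hat s_i)}(\hat s_i)+r_i\le\log_b\hat s_i+\frac1\ell+2^{-\ell}\hat s_i+r_i .$$
Integrate, using $\int\hat s_i\le2\ell$, $2\ell\,2^{-\ell}\le1/\ell$ and $\log b\le1$. This gives
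$$\log b\int w_i\le\int\log\hat s_i+\frac3\ell.\tag{12}$$

**Step 3: restoring monotonicity.** Let $\hat T_i(y_1,\dots,y_i)$ be the primitive of $e^{-2t}\hat s_i$ in the variable $y_i$ that has the same Gaussian mean in $y_i$ as $\tilde T_i$.

Let $\Phi$ be the Gaussian distribution function. For a $C^1$ function $h$ of one variable,
$$\int\Big|h-\int h\Big|\le\iint|h(u)-h(u')|\,d\gamma(u)\,d\gamma(u')\le2\int_{\mathbb R}|h'|\,\Phi(1-\Phi)\,du\le3\int|h'|,$$
because $\Phi(1-\Phi)\le\frac12e^{-u^2/2}$. Apply this to $\hat T_i-\tilde T_i$ in the variable $y_i$. By (11),
$$\|\hat T_i-\tilde T_i\|_1\le3\int(\hat s_i-s_i)\le3(\eta+\ell\delta)\le6\eta .$$
Together with (10) and $n\le M$, this gives
$$\int\operatorname{dist}(\hat T,\mathbf X)\le8M\eta.\tag{13}$$

**Step 4: comparing entropy and volume.** Put $\beta=2nM\ell$ and $W(x)=\beta\operatorname{dist}(x,\mathbf X)$. The convex set $\mathbf X$ contains the ball of radius $1/M$ about the origin. Hence $\{x:\operatorname{dist}(x,\mathbf X)\le u\}\subset(1+Mu)\mathbf X$, and
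$$\int_{\mathbb R^n}e^{-W}dx\le\lambda(\mathbf X)\int_0^\infty\beta e^{-\beta u}e^{nMu}\,du=\frac{\lambda(\mathbf X)}{1-1/(2\ell)}\le e^{1/\ell}\lambda(\mathbf X).$$

Each $\hat T_i$ is an increasing $C^1$ bijection of $\mathbb R$ in its last variable. Substituting one variable at a time, from $y_n$ down to $y_1$, gives
$$\int_{\mathbb R^n}e^{-W}dx=\int_{\mathbb R^n}e^{-W(\hat T(y))}\prod_ie^{-2t}\hat s_i(y)\,dy .$$
Write $dy=(2\pi)^{n/2}e^{|y|^2/2}d\gamma$ and apply Jensen's inequality to the logarithm. We obtain
$$\log\lambda(\mathbf X)+\frac1\ell\ge\frac n2\log(2\pi e)+\sum_i\int\log\hat s_i-2tn-\int W(\hat T).$$
By (13), $\int W(\hat T)\le16nM^2\ell\eta\le n/\ell$. Adding the inequalities (12), we conclude that
$$\frac n2\log(2\pi e)+\log b\sum_i\int w_i\le\log\lambda(\mathbf X)+n\Big(2t+\frac5\ell\Big)\le\log\lambda(\mathbf X)+\varepsilon n .$$
Taking the supremum over feasible points proves part 1. ∎

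### 5.3 Constructing a feasible point

**Lemma 5.4 (Knothe's map).** There is a Borel map $Z^\star:\mathbb R^n\to\mathbf S$ with the following properties. For $i\le n$, the function $Z_i^\star$ depends only on $y_1,\dots,y_i$ and is $C^1$ in $y_i$, with derivative $s_i^\star>0$. Formula (3) holds for $f=Z_i^\star$, and $\int s_i^\star\le1$. Each $\log s_i^\star$ is integrable, and
$$\frac n2\log(2\pi e)+\sum_i\int\log s_i^\star=\log\lambda(\mathbf X).\tag{14}$$

*Proof.* Let $\rho_i$ be the marginal density of the first $i$ coordinates under the uniform probability on $\operatorname{int}\mathbf X$, with $\rho_0=1$. It is log-concave by the Brunn–Minkowski inequality. Hence it is positive and continuous on the corresponding projection of $\operatorname{int}\mathbf X$.

Recursively, let $Z_i^\star(y)$ be the quantile of order $\Phi(y_i)$ of the conditional density $\rho_i(Z^\star_1,\dots,Z^\star_{i-1},\cdot)/\rho_{i-1}(Z^\star_1,\dots,Z^\star_{i-1})$. Then
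$$s_i^\star=\Phi'(y_i)\,\frac{\rho_{i-1}(Z_1^\star,\dots,Z_{i-1}^\star)}{\rho_i(Z_1^\star,\dots,Z_i^\star)},\qquad\prod_is_i^\star=\lambda(\mathbf X)(2\pi)^{-n/2}e^{-|y|^2/2}.$$
For the remaining coordinates, take the point of least norm in the fibre of $\mathbf S$. This is a Borel selection.

Since $Z^\star_i$ is bounded and increasing in $y_i$, integration by parts in $y_i$ gives (3) with absolutely convergent integrals. Taking $p=1$ gives $\int s_i^\star=\int y_iZ_i^\star\le1$. Thus the positive part of each $\log s_i^\star$ is integrable. Their sum is integrable by the product formula, so each $\log s_i^\star$ is integrable, and (14) follows. ∎

**Lemma 5.5 (Choosing $w_i$).** Let $s>0$ be integrable against all polynomials, with $\int s\le1$ and $\log s\in L^1$. Let $g$ be a polynomial with $g-s\succeq_\ell0$. Then $g\succeq_\ell0$, and there is $w\in\mathbb R_{2\ell}[y]$ such that
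$$L_j(g)-w\succeq_\ell0\ \text{ for all }j,\qquad\|w\|_2\le2\ell,\qquad\int w\ge\int\log_bs .$$

*Proof.* Put $w^\star=\max(\log_bs,-\ell-1)$. Since $(\log_bs)^2\le2s$ for $s\ge1$, we have $\|w^\star\|_2^2\le(\ell+1)^2+2\le4\ell^2$. Take $w=\Pi_{2\ell}w^\star$. It has the same moments as $w^\star$ up to degree $2\ell$. The claims follow from (7) and the positivity of the slopes of the $L_j$. ∎

*Proof of Theorem 5.3, part 2.* Take $Z=\Pi_{2\ell+1}Z^\star$. It has the required triangular form, and $\|Z\|_2\le1$. Since $H$ is affine, $H(Z)$ and $H(Z^\star)\succeq0$ have the same moments up to degree $2\ell$. By (3), so do $\partial_iZ_i$ and $s_i^\star$. Lemma 5.5 and (14) finish the proof. ∎

*Proof of Theorem 5.3, part 3.* Put $t=\varepsilon/4$ and $Z^\circ=(1-t)P_tZ^\star$. By concavity and Condition 1,
$$H(Z^\circ)\succeq\frac tM\,I,\qquad|Z^\circ|\le1-t .$$
Mehler's formula and Tonelli's theorem give $s_i^\circ:=\partial_iZ_i^\circ=(1-t)e^{-t}P_ts_i^\star$ almost everywhere. In particular $s_i^\circ>0$ and $\int s_i^\circ\le1$, and (3) holds for $Z_i^\circ$. By Jensen's inequality,
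$$\int\log s_i^\circ\ge\int\log s_i^\star-3t.\tag{15}$$

Let $\omega=(t/3)^{a_{2d}}$ and $\theta=\omega^{-1}e^{-D\omega}$. Since $\omega^{-1}\le(12/\varepsilon)^{\sqrt{2d}}$, the hypothesis on $D$ with $C_2$ large gives
$$\theta\le\frac{t}{9d^2M^2\,27^\ell}.\tag{16}$$
Lemma 3.1 provides $Z'\in\mathbb R_D[y]^N$ of the required triangular form with $\|Z_k'-Z_k^\circ\|_{2d}\le\theta$ for every $k$. Set
$$\eta=9^\ell\theta,\qquad Z=Z'+\eta\,(y_1,\dots,y_n,0,\dots,0).$$

We first check the derivative constraints. For $p\in\mathbb R_\ell[y]$ with $\|p\|_2=1$, formulas (3) and (4) give
$$\Big|\int p^2\,\partial_i(Z_i'-Z_i^\circ)\Big|=\Big|\int(Z_i'-Z_i^\circ)\,p\,(y_ip-2\partial_ip)\Big|\le\theta\cdot3^{\ell+1/2}\cdot2\sqrt{\ell+1}\le\eta .$$
Thus $\partial_iZ_i-s_i^\circ\succeq_\ell0$, and Lemma 5.5 supplies $w_i$.

Next, the perturbation is small:
$$\rho:=\|Z-Z^\circ\|_{2d}\le N\theta+n\sqrt{2d}\,\eta\le3dM\eta .$$
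By (16), $3d\rho\le3^{-\ell}t/M$. In particular $\rho\le t$, so $\|Z\|_{2d}\le1$. By (1) and Hölder's inequality,
$$\|H(Z)-H(Z^\circ)\|_2\le d\rho(1+\rho)^{d-1}\le3d\rho\le3^{-\ell}t/M .$$
Lemma 3.4 gives $H(Z)\succeq_\ell0$, so $(Z,w)$ is feasible. By (14) and (15), $\log\mathrm{Vol}_{\ell,D}\ge\log\lambda(\mathbf X)-3tn\ge\log\lambda(\mathbf X)-\varepsilon n$. ∎

**Remark 5.6 (On the absence of regularity assumptions).** The rates in [23] depend on the smoothness of an optimal solution, which the authors identify as a main limitation. Here Knothe's map may be irregular. By (15), smoothing it costs $O(t)$ entropy per coordinate, whatever the shape of $\mathbf X$.

### 5.4 A deterministic algorithm

**Corollary 5.7 (Quasi-polynomial time).** Fix $d$. There is a deterministic algorithm with the following input:

- a rational concave $m\times m$ matrix polynomial $H$ of degree at most $d$ on $\mathbb R^N$, and an integer $n\le N$;
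- a rational point $z_0$ with $H(z_0)\succ0$, and a rational ball containing $\mathbf S$;
- a rational $\varepsilon\in(0,\frac12]$.

It returns a number $V$ with $e^{-\varepsilon n}\lambda(\mathbf X)\le V\le e^{\varepsilon n}\lambda(\mathbf X)$. Its running time is polynomial in the input length and in $(n+1)^D$, where
$$D=O_d\big(\varepsilon^{-3/2-\sqrt{2d}}\log^{5/2}(2mN/\varepsilon)\big).$$
For $d=1$ one may take $D=O(\varepsilon^{-3/2}\log^{5/2}(2mN/\varepsilon))$.

*Proof.* See Appendix A. ∎

## 6 Limitations and lower bounds

**Hierarchies based on domination.** The change of formulation in Section 5 is necessary. Let $\mathbf K=[-1,1]^n$. At level $\ell$, both volume hierarchies of [23, Section 5] minimize $\int_{\mathbf K}w\,dx$ over certain polynomials $w$ of degree at most $2\ell$. All of these satisfy $w\ge0$ on $\mathbf K$ and $\int_{\mathbf X}w\,dx\ge\lambda(\mathbf X)$. In the version with Stokes constraints, the second property follows from the divergence theorem.

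**Proposition 6.1 (Domination needs a linear level).** If $\mathbf X\subset\mathbf B$ has positive volume and $\ell\le n/12$, both hierarchies return a value of at least $1$. They therefore overestimate $\lambda(\mathbf X)^{1/n}$ by a factor of at least $\sqrt{n/(2\pi e)}$.

*Proof.* We have $\sup_{\mathbf K}w\ge1$. Let $\mu$ be the uniform probability on $\mathbf K$. The orthonormal Legendre polynomial of degree $k$ is bounded by $\sqrt{2k+1}$. Expanding $w$ in their products and using Cauchy–Schwarz gives
$$(\sup_{\mathbf K}w)^2\le\Delta\int w^2d\mu\le\Delta\,\sup_{\mathbf K}w\int w\,d\mu,\qquad\Delta=\sum_{|\alpha|\le2\ell}\prod_i(2\alpha_i+1).$$
For $0<r<1$ we have $\Delta\le r^{-2\ell}\big((1+r)/(1-r)^2\big)^n$. With $r=1/16$ and $\ell\le n/12$, this is at most $(16^{1/6}\cdot272/225)^n<2^n$. Hence $\int_{\mathbf K}w\,dx\ge2^n/\Delta\ge1$. Finally, $\lambda(\mathbf B)^{1/n}\le\sqrt{2\pi e/n}$. ∎

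**The logarithm in the level.** The dependence on $M$ in Theorem 5.3 cannot be removed.

**Proposition 6.2 (A logarithmic level is needed).** Let $k\ge2$ be a power of two and $n=2^k$. There is an instance with $d=1$, $N=n$ and $M=n^{O(1)}$ such that, for all $\ell\ge3$ and $D\ge1$,
$$\big(\mathrm{Vol}_{\ell,D}/\lambda(\mathbf X)\big)^{1/n}\ge\tfrac13\sqrt{k/\ell}.$$

*Proof.* Let $\mathbf X$ be the product of $n/k$ copies of $\{x\in\mathbb R^k:\sum_i|x_i|\le\sqrt{k/n}\}$. It lies in $\mathbf B$ and is defined by at most $n^2$ inequalities $a\cdot x\le n^{-1/2}$ with $|a|=1$. After scaling these inequalities, Condition 1 holds with $M=n^{O(1)}$. Since $k!\ge(k/e)^k$, we have $\lambda(\mathbf X)^{1/n}\le2e/\sqrt{kn}$.

By (3), (4) and rotation invariance,
$$\Big|\int(a\cdot y)p^2\Big|=2\Big|\int p\,(a\cdot\nabla p)\Big|\le2\sqrt\ell\,\|p\|_2^2\qquad(p\in\mathbb R_\ell[y]).$$
Thus $Z=y/(2\sqrt{\ell n})$ is feasible, with $w_i$ from Lemma 5.5. It follows that $\mathrm{Vol}_{\ell,D}^{1/n}\ge\sqrt{2\pi e}/(2\sqrt{\ell n})$. The claim follows from $\sqrt{2\pi e}/(4e)>1/3$. ∎

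**Remark 6.3 (On convexity).** Consider a 3-CNF formula. Impose $9/16\le x_i^2\le1$, and require for each clause that the sum of its three signed variables be at least $-2$. The resulting set has volume $4^{-n}$ times the number of satisfying assignments. Any multiplicative approximation of the volume is therefore NP-hard for general quadratic descriptions.

**Remark 6.4 (On the accuracy).** We approximate $\lambda(\mathbf X)^{1/n}$ to arbitrary relative precision. Approximating $\lambda(\mathbf X)$ itself within a constant factor would require $\varepsilon$ of order $1/n$, where our bounds give no useful running time. We do not claim that the exponents $3/2$, $5/2$ and $\sqrt{2d}$ are optimal, or that the constants are small enough for current solvers. For polytopes, we do not recover the dependence on $m/n$ alone that [26] obtains for a constant factor.

## 7 Conclusion

For convex semialgebraic sets, the exponential cost of the moment-SoS approach to $\lambda(\mathbf X)^{1/n}$ comes from the formulation by domination. With a Gaussian reference measure and a transport map as the unknown, a polylogarithmic level suffices for all concave polynomial descriptions of fixed degree. The reason is Theorem 3.2: after slight smoothing, localizing constraints of low order enforce pointwise positivity up to a very small error, in any dimension.

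It would be interesting to determine the optimal power of $t$ in Theorem 3.2. Another open question is whether Corollary 5.7 extends to convex sets whose defining polynomials are not concave, such as sections of hyperbolicity cones.

## Appendix A. Normalization and bit complexity

We use two results on a convex body in $\mathbb R^k$ that is given by a separation oracle, together with a rational ball inside it and a rational ball containing it [11, Chapter 4]. Both hold in time polynomial in $k$ and in the encoding lengths.

- A linear function can be maximized to any prescribed additive accuracy.
- One can find an ellipsoid containing the body whose concentric copy, shrunk by the factor $(k+1)\sqrt k$, lies in the body.

**Normalization.** The inequality $H(z_0)\succ0$ gives a ball inside $\mathbf S$ of polynomial encoding length. If $H(z)\not\succeq0$, rational elimination finds $v$ with $v^\top H(z)v<0$. The gradient of the concave polynomial $v^\top Hv$ then separates $z$ from $\mathbf S$.

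Compute the ellipsoid above and approximate a triangular factor of its matrix. This gives a rational affine change of coordinates, with lower triangular linear part, after which
$$(4N^2)^{-1}\mathbf B\subset\mathbf S\subset\mathbf B .$$
The first $n$ new coordinates depend only on the first $n$ old ones. Thus $\lambda(\mathbf X)$ is multiplied by a known determinant.

The origin is now interior to $\mathbf S$. It is therefore a convex combination, with positive weights, of $z_0$ and a point of $\mathbf S$, and so $H(0)\succ0$. After a rational congruence we may assume $I\preceq H(0)\preceq2I$. Concavity then gives
$$0\preceq H(z)\preceq4I\quad\text{for }|z|\le(4N^2)^{-1},\qquad H(z)\succeq I/2\quad\text{for }|z|\le(8N^2)^{-1}.$$

Markov's inequality on a ball of radius $r$ states that $\sup|\nabla f|\le(d^2/r)\sup|f|$ for polynomials of degree at most $d$. Applied repeatedly, it bounds every coefficient of every entry of $H$ by $4(4d^2N^2)^d$. There are at most $(N+1)^d$ monomials. Dividing $H$ by $4m(N+1)^d(4d^2N^2)^d$ therefore gives Condition 1 with $\log M=O(d\log(2dmN))$. For real data the same argument applies with John's ellipsoid.

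**Solving (9).** Choose $\ell$ and $D$ from Theorem 5.3 with $\varepsilon/2$ in place of $\varepsilon$. Parametrize $Z$ and $w$ in the basis of monic Hermite polynomials. These are orthogonal and have norm at least $1$, so all feasible coordinates are bounded by $2\ell$.

Gaussian moments are integers. Hence the constraints of (9), with the norms raised to the powers $2d$ and $2$, are concave polynomial matrix inequalities with rational coefficients. Their total encoding length is polynomial in the input length and in $(n+1)^D$. They admit a separation oracle as above.

Let $\eta_0=3^{-\ell}/(12d^2M^2)$, and consider the point $Z=\eta_0(y,0)$, $w_i=-\ell-2$. By (1), $\|H(Z)-H(0)\|_2\le3^{-\ell}/(2M)$, so Lemma 3.4 gives $H(Z)-I/(2M)\succeq_\ell0$. Moreover $\partial_iZ_i=\eta_0$ and $L_j(\eta_0)-w_i\ge1$, while $\|Z\|_{2d}\le\frac12$ and $\|w_i\|_2\le2\ell-1$. These explicit margins give a ball inside the feasible set whose encoding length obeys the same polynomial bound.

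We can therefore compute $\kappa_{\ell,D}$ within $\varepsilon/4$ in the stated time. Evaluating $(2\pi e)^{n/2}b^{\kappa}$ at the computed value $\kappa$ within a factor $e^{\pm\varepsilon/4}$, and undoing the change of coordinates, proves Corollary 5.7. ∎

## References

1. A. A. Ahmadi and P. A. Parrilo. A convex polynomial that is not sos-convex. *Math. Program.* 135, 2012.
2. D. Bampou and D. Kuhn. Scenario-free stochastic programming with polynomial decision rules. *IEEE CDC-ECC*, 2011.
3. I. Bárány and Z. Füredi. Computing the volume is difficult. *Discrete Comput. Geom.* 2, 1987.
4. A. Barvinok and M. Rudelson. A quick estimate for the volume of a polyhedron. arXiv:2112.06322.
5. D. Dadush and S. Vempala. Near-optimal deterministic algorithms for volume computation and lattice problems via M-ellipsoids. arXiv:1201.5972.
6. M. L. Doğan, J. Leake and M. Ravichandran. Deterministic approximation algorithms for volumes of spectrahedra. arXiv:2211.12541.
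7. M. Dyer, A. Frieze and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM* 38, 1991.
8. T. A. El Moselhy and Y. M. Marzouk. Bayesian inference with optimal maps. *J. Comput. Phys.* 231, 2012.
9. J. B. Epperson. The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel. *J. Funct. Anal.* 87, 1989.
10. A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probab. Theory Related Fields* 178, 2020.
11. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
12. J. W. Helton and J. Nie. Semidefinite representation of convex sets. *Math. Program.* 122, 2010.
13. D. Henrion and J. B. Lasserre. Volume of quasi-homogeneous sublevel sets: two linear algebra deterministic algorithms with convergence rates. arXiv:2607.29269.
14. D. Henrion, J. B. Lasserre and C. Savorgnan. Approximate volume and integration for basic semialgebraic sets. *SIAM Rev.* 51, 2009.
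15. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
16. H. Knothe. Contributions to the theory of convex bodies. *Michigan Math. J.* 4, 1957.
17. M. Korda and D. Henrion. Convergence rates of moment-sum-of-squares hierarchies for volume approximation of semialgebraic sets. arXiv:1612.04146.
18. J. B. Lasserre. Convexity in semialgebraic geometry and polynomial optimization. *SIAM J. Optim.* 19, 2009.
19. J. B. Lasserre. Computing Gaussian & exponential measures of semi-algebraic sets. *Adv. Appl. Math.* 91, 2017.
20. J. R. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.
21. M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS* 119, 2014.
22. F. Riesz and B. Sz.-Nagy. *Functional Analysis*. Ungar, 1955.
23. C. Schlosser, M. Tacchi-Bénard and A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.
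24. A. Shapiro and A. Nemirovski. On complexity of stochastic programming problems. In *Continuous Optimization*, Springer, 2005.
25. M. Tacchi, J. B. Lasserre and D. Henrion. Stokes, Gibbs and volume computation of semi-algebraic sets. arXiv:2009.12139.
26. K. Tandon. Deterministic volume bounds for explicit polytopes by Gaussian least squares. arXiv:2612.17619.
27. A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638.
28. F. B. Weissler. Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *J. Funct. Anal.* 32, 1979.
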